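# A Short Convergence Proof for Robust Primal-Dual Localization in WSNs

Claude

*Autonomous unpublished manuscript*

***Abstract*—This paper gives a short proof of the convergence theorem of Zhang, Shen, Wang, and Varshney for their primal-dual algorithm for Huber-loss localization. For nonnegative range measurements, we show that the position estimates have finite length and converge to a Clarke critical point of the objective. The gradient vanishes at this point whenever it exists, and an example shows that it need not exist. The proof works with the objective itself. Each sweep of the algorithm decreases it, because the cross terms of a quadratic upper bound cancel exactly. A rational change of the dual variables then removes the nonsmoothness, so the only convergence tool we quote is the classical Łojasiewicz inequality for analytic functions. Provided that every sensor has a neighbor, the argument covers every proximal parameter $\tau\ge0$, whereas the original theorem requires $\tau$ to be at least four times the maximum sensor degree.**

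***Index Terms*—Cooperative localization, Huber loss, Łojasiewicz inequality, Gauss–Seidel iteration, global convergence**

## I. Introduction

Cooperative localization estimates the positions of the nodes of a wireless sensor network (WSN) from distances measured between neighbors. Consider sensors $\mathcal V=\{1,\dots,N\}$ with unknown positions $\mathbf p_i\in\mathbb R^n$, and anchors $\mathcal A=\{N+1,\dots,N+m\}$ with fixed positions $\mathbf p_j=\mathbf a_j$. Each undirected edge $(i,j)\in\mathcal E$, listed once, carries a measured range $d_{i,j}=d_{j,i}\ge0$. To limit the effect of outliers, one solves

$$\min_{\mathbf p\in\mathbb R^{nN}}\ \mathcal J_\varepsilon(\mathbf p):=\sum_{(i,j)\in\mathcal E}j_\varepsilon\big(\|\mathbf p_i-\mathbf p_j\|-d_{i,j}\big),\tag{1}$$

where $\varepsilon>0$ and $j_\varepsilon$ is the Huber function

$$j_\varepsilon(e)=\begin{cases}\frac12e^2,&|e|\le\varepsilon,\\ \varepsilon|e|-\frac12\varepsilon^2,&|e|>\varepsilon.\end{cases}\tag{2}$$

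The objective is nonconvex and Lipschitz continuous. It can fail to be differentiable only where the endpoints of an edge with $d_{i,j}>0$ coincide.

In [1], Zhang, Shen, Wang, and Varshney proposed a distributed algorithm for (1) with a proximal parameter $\tau$. Their Theorem 1 states that, if $\tau\ge4N_{\max}$, the iterates have finite length and converge to a critical point. Here $N_{\max}$ is the maximum sensor degree. Their analysis follows a surrogate function of four blocks of variables and bounds the effect of reweighting through four cases. It then combines a subgradient estimate, adapted from the least squares analysis in [2], with the uniform Kurdyka–Łojasiewicz (KŁ) property of [3]. We know of no other proof for this algorithm.

Several related methods have been analyzed. In [4], the authors used a Lyapunov function and the KŁ property to prove convergence to a Clarke critical point for a different, least squares, localization method. Majorization of distances goes back to de Leeuw [5], and reweighting of the Huber loss is classical [6]. The two were combined for localization in [7]. Recently, in [8], a reweighted scaling method was shown to have convergent objective values. The general majorization theory in [9] assumes a subdifferentially regular objective, which (1) need not be. For smooth descent methods, Absil, Mahony, and Andrews [10] obtained convergence from a telescoping argument, which we reuse. That argument can also be run with the nonsmooth KŁ inequality of [11], which rests on stratification theory. Our proof does not need that inequality.

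Our contributions, for nonnegative ranges and networks without isolated sensors, are as follows:

- We show that each sweep decreases $\mathcal J_\varepsilon$ itself. This removes the surrogate sequence, the case analysis, and the lower bound on $\tau$.
- We construct a real-analytic function that reproduces the value and the gradient of $\mathcal J_\varepsilon$, and that remains valid when nodes coincide. This replaces nonsmooth KŁ theory by the classical inequality of Łojasiewicz [12].
- We obtain finite length and convergence to a Clarke critical point for all $\tau\ge0$, without a connectivity assumption. This includes the value $\tau=0$, which is used in the experiments of [1] and whose analysis was left open there.

TABLE I. COMPARISON OF THE TWO PROOFS

| | Proof in [1] | This paper |
|---|---|---|
| Decreasing quantity | Four-block surrogate | $\mathcal J_\varepsilon$ |
| Decrease estimate | Block estimates and four cases | One cancellation |
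| Quoted tools | Uniform KŁ property; arguments of [2] | Łojasiewicz inequality for analytic functions |
| Proximal parameter | $\tau\ge4N_{\max}$ | $\tau\ge0$ |

*Notation:* The set of neighbors of sensor $i$, anchors included, is $\mathcal N_i$, and $N_{\max}=\max_{i\in\mathcal V}|\mathcal N_i|$. For a displacement $\mathbf h\in\mathbb R^{nN}$, we set $\mathbf h_j=\mathbf 0$ for $j\in\mathcal A$. A point $\mathbf p$ is *Clarke critical* [13] if, for every $\mathbf h$,

$$\mathcal J_\varepsilon^\circ(\mathbf p;\mathbf h):=\limsup_{\mathbf q\to\mathbf p,\ \sigma\downarrow0}\frac{\mathcal J_\varepsilon(\mathbf q+\sigma\mathbf h)-\mathcal J_\varepsilon(\mathbf q)}{\sigma}\ge0.$$

*Organization:* Section II constructs the analytic function, and Section III recalls the algorithm. Section IV proves the theorem. Section V gives examples that delimit its statement, and Section VI concludes.

## II. Problem Reformulation

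For a configuration $\mathbf p$ and neighbors $i,j$, define

$$\begin{gathered}\mathbf x_{i,j}=\mathbf p_i-\mathbf p_j,\qquad e_{i,j}=\|\mathbf x_{i,j}\|-d_{i,j},\qquad \mathbf u_{i,j}=\frac{\mathbf x_{i,j}}{\|\mathbf x_{i,j}\|},\\ w_{i,j}=\frac{\varepsilon}{\max\{\varepsilon,|e_{i,j}|\}},\qquad \lambda_{i,j}=w_{i,j}e_{i,j},\end{gathered}\tag{3}$$

with $\mathbf u_{i,j}=\mathbf 0$ if $\mathbf x_{i,j}=\mathbf 0$. Thus $0<w_{i,j}\le1$, and $\lambda_{i,j}$ is the projection of $e_{i,j}$ onto $[-\varepsilon,\varepsilon]$. Let $\mathbf g(\mathbf p)\in\mathbb R^{nN}$ have the blocks

$$\mathbf g_i=\sum_{j\in\mathcal N_i}\lambda_{i,j}\mathbf u_{i,j}=\sum_{j\in\mathcal N_i}w_{i,j}(\mathbf x_{i,j}-d_{i,j}\mathbf u_{i,j}).\tag{4}$$

The two sums agree term by term, also when $\mathbf x_{i,j}=\mathbf 0$. If no neighbors coincide, then $\mathbf g(\mathbf p)=\nabla\mathcal J_\varepsilon(\mathbf p)$.

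As in [1], we view both the norm and the Huber function as maxima over a ball:

$$\|\mathbf x\|=\max_{\|\mathbf u\|\le1}\mathbf u^T\mathbf x,\qquad j_\varepsilon(e)=\max_{|\lambda|\le\varepsilon}\big(\lambda e-\tfrac12\lambda^2\big).$$

We remove both constraints with the map

$$\beta(\mathbf v)=\frac{2\mathbf v}{1+\|\mathbf v\|^2},$$

used on $\mathbb R^n$ and on $\mathbb R$. It takes values in the closed unit ball, fixes the origin and all unit vectors, and maps $[-1,1]$ onto itself. With unconstrained variables $\mathbf v_{i,j}\in\mathbb R^n$ and $s_{i,j}\in\mathbb R$ for each edge, set

$$\Phi(\mathbf p,\mathbf v,\mathbf s)=\sum_{(i,j)\in\mathcal E}\Big[\varepsilon\beta(s_{i,j})\big(\beta(\mathbf v_{i,j})^T(\mathbf p_i-\mathbf p_j)-d_{i,j}\big)-\tfrac12\varepsilon^2\beta(s_{i,j})^2\Big].\tag{5}$$

This is a rational function whose denominators never vanish, so it is real-analytic everywhere.

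*Lemma 1 (Analytic lifting):* Given $\mathbf p$, take $\mathbf u$ from (3) and choose $s_{i,j}\in[-1,1]$ with $\varepsilon\beta(s_{i,j})=\lambda_{i,j}$. Then the point $\mathbf z(\mathbf p):=(\mathbf p,\mathbf u,\mathbf s)$ satisfies

$$\Phi(\mathbf z(\mathbf p))=\mathcal J_\varepsilon(\mathbf p),\qquad\nabla\Phi(\mathbf z(\mathbf p))=(\mathbf g(\mathbf p),\mathbf 0,\mathbf 0).\tag{6}$$

*Proof:* See Appendix A. ∎

Smooth parametrizations of constraints are a known device [14], and KŁ inequalities have been transferred through parametrizations and partial minimization in [15], [16]. Here we need only the identity (6). In particular, $\mathbf z(\mathbf p)$ need not be continuous in $\mathbf p$.

## III. The Distributed Primal-Dual Algorithm

A superscript $t$ denotes evaluation at $\mathbf p^t$. Write $W_i=\sum_{j\in\mathcal N_i}w_{i,j}$.

---

**Algorithm 1** (from [1])

**Initialization:** any $\mathbf p^1\in\mathbb R^{nN}$.

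**For** $t=1,2,\dots$, compute $w^t_{i,j}$ and $\mathbf u^t_{i,j}$ from (3). Then, **for** $i=1,\dots,N$ in turn, set

$$\mathbf p_i^{t+1}=\frac{1}{\tau+W_i^t}\Big(\tau\mathbf p_i^t+\sum_{\substack{j\in\mathcal N_i\\ j<i}}w^t_{i,j}\mathbf p_j^{t+1}+\sum_{\substack{j\in\mathcal N_i\\ j>i}}w^t_{i,j}\mathbf p_j^t+\sum_{j\in\mathcal N_i}w^t_{i,j}d_{i,j}\mathbf u^t_{i,j}\Big).\tag{7}$$

---

*Remark 1 (Conventions):* The weight $w_{i,j}$ is denoted by $\tilde\lambda_{i,j}$ in [1], and its definition there is symmetric in $i,j$. We therefore read the assignment $\tilde\lambda_{j,i}=-\tilde\lambda_{i,j}$ in the pseudocode of [1] as a misprint. The arbitrary initial weights and directions allowed in [1] affect only the first sweep, whose output we call $\mathbf p^1$. Finally, we assume that every sensor has a neighbor. This loses nothing when $\tau>0$, since an isolated sensor then never moves and does not appear in (1).

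Let $\boldsymbol\Delta^t=\mathbf p^{t+1}-\mathbf p^t$. Multiplying (7) by $\tau+W_i^t$, subtracting $(\tau+W_i^t)\mathbf p_i^t$, and using (4) gives

$$\mathbf g_i^t=-(\tau+W_i^t)\boldsymbol\Delta_i^t+\sum_{j\in\mathcal N_i,\ j<i}w^t_{i,j}\boldsymbol\Delta_j^t.\tag{8}$$

This identity is all that we use about the algorithm. We pair it with the standard majorization of [5]–[7], in the following form.

*Lemma 2 (Quadratic upper bound):* For all $\mathbf p,\mathbf h\in\mathbb R^{nN}$, with the weights evaluated at $\mathbf p$,

$$\mathcal J_\varepsilon(\mathbf p+\mathbf h)\le\mathcal J_\varepsilon(\mathbf p)+\mathbf g(\mathbf p)^T\mathbf h+\frac12\sum_{(i,j)\in\mathcal E}w_{i,j}\|\mathbf h_i-\mathbf h_j\|^2.\tag{9}$$

*Proof:* Fix an edge and drop its indices. Put $\mathbf y=\mathbf h_i-\mathbf h_j$ and $\hat e=\|\mathbf x+\mathbf y\|-d$. The function $r\mapsto j_\varepsilon(\sqrt r)$ has the nonincreasing derivative $\varepsilon/(2\max\{\varepsilon,\sqrt r\})$ on $[0,\infty)$, so it is concave. Hence

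$$j_\varepsilon(\hat e)\le j_\varepsilon(e)+\tfrac w2(\hat e^2-e^2).$$

Since $d\ge0$ and $\|\mathbf x+\mathbf y\|\ge\mathbf u^T(\mathbf x+\mathbf y)=\|\mathbf x\|+\mathbf u^T\mathbf y$, we also have

$$\hat e^2-e^2\le2(\mathbf x-d\mathbf u)^T\mathbf y+\|\mathbf y\|^2.$$

Combining these bounds and summing over the edges gives (9), by (4). ∎

## IV. Convergence Analysis

Throughout this section, $\tau\ge0$, the ranges are nonnegative, and every sensor has a neighbor.

*Lemma 3 (Sufficient decrease):* There are constants $R,\alpha>0$ such that, for all $t\ge1$, every edge satisfies $|e^t_{i,j}|\le R$, and

$$\mathcal J_\varepsilon(\mathbf p^t)-\mathcal J_\varepsilon(\mathbf p^{t+1})\ge\alpha\|\boldsymbol\Delta^t\|^2.\tag{10}$$

*Proof:* See Appendix B. ∎

*Lemma 4 (Gradient bound):* With $L=\sqrt N(\tau+2N_{\max})$, we have $\|\mathbf g^t\|\le L\|\boldsymbol\Delta^t\|$ for all $t\ge1$.

*Proof:* The weights are at most $1$, so (8) gives $\|\mathbf g_i^t\|\le(\tau+2N_{\max})\|\boldsymbol\Delta^t\|$ for each $i$. ∎

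We quote one result, the smooth predecessor of the KŁ property invoked in [1].

*Łojasiewicz inequality ([12]; see also [10]):* Let $f:\mathbb R^k\to\mathbb R$ be real-analytic and let $\bar{\mathbf z}\in\mathbb R^k$. There are $\theta\in(0,1)$, $C>0$, and an open neighborhood of $\bar{\mathbf z}$ on which

$$|f(\mathbf z)-f(\bar{\mathbf z})|^\theta\le C\|\nabla f(\mathbf z)\|.\tag{11}$$

*Theorem 1 (Finite length and convergence):* Suppose that all $d_{i,j}\ge0$ and that every sensor has a neighbor. For every $\tau\ge0$ and every initialization, the iterates of Algorithm 1 satisfy

$$\sum_{t=1}^\infty\|\mathbf p^{t+1}-\mathbf p^t\|<\infty$$

and converge to a Clarke critical point $\mathbf p^*$ of (1). Moreover, $\nabla\mathcal J_\varepsilon(\mathbf p^*)=\mathbf 0$ whenever $\mathcal J_\varepsilon$ is differentiable at $\mathbf p^*$. This is the case, in particular, if no two neighbors coincide at $\mathbf p^*$.

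*Proof:* By (10), the nonnegative values $\mathcal J_\varepsilon(\mathbf p^t)$ decrease to a limit $\mathcal J_\infty$. Put $r_t=\mathcal J_\varepsilon(\mathbf p^t)-\mathcal J_\infty\ge0$.

*Step 1: The Łojasiewicz inequality along the iterates.* Form $\mathbf q^t$ from $\mathbf p^t$ by translating each connected component that has no anchor, so that one of its nodes lies at the origin. If there is no such component, then $\mathbf q^t=\mathbf p^t$. The edge vectors are unchanged, and hence so are $\mathcal J_\varepsilon$ and $\mathbf g$. By Lemma 3, the edge lengths are bounded. Therefore $\{\mathbf q^t\}$ is bounded, and so is $\mathbf z^t:=\mathbf z(\mathbf q^t)$.

By (6), $\Phi$ equals $\mathcal J_\infty$ on the compact set of cluster points of $\{\mathbf z^t\}$. Cover this set by finitely many neighborhoods on which (11) holds for $\Phi$, each taken around a cluster point. Let $\theta$ and $C$ be the largest of their constants. For all $t$ beyond some $T$, the point $\mathbf z^t$ lies in one of these neighborhoods and $r_t\le1$. Then (6) and Lemma 4 give

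$$r_t^\theta\le C\|\mathbf g^t\|\le CL\|\boldsymbol\Delta^t\|,\qquad t\ge T.\tag{12}$$

*Step 2: Finite length.* Let $t\ge T$. If $r_t>0$, then concavity of $r\mapsto r^{1-\theta}$, followed by (10) and (12), gives

$$r_t^{1-\theta}-r_{t+1}^{1-\theta}\ge(1-\theta)\frac{r_t-r_{t+1}}{r_t^\theta}\ge\frac{(1-\theta)\alpha}{CL}\|\boldsymbol\Delta^t\|.$$

If $r_t=0$, then $r_{t+1}=0$ and $\boldsymbol\Delta^t=\mathbf 0$ by (10), so both ends of this inequality vanish. Summing over $t\ge T$ shows that $\sum_t\|\boldsymbol\Delta^t\|<\infty$. Hence $\mathbf p^t$ converges to some $\mathbf p^*$.

*Step 3: Criticality.* Lemma 4 gives $\mathbf g^t\to\mathbf 0$. The last term of (9) is at most $N_{\max}\|\mathbf h\|^2$. Applying (9) at $\mathbf p^t$ and letting $t\to\infty$ therefore yields

$$\mathcal J_\varepsilon(\mathbf p^*+\mathbf h)\le\mathcal J_\varepsilon(\mathbf p^*)+N_{\max}\|\mathbf h\|^2\quad\text{for all }\mathbf h.\tag{13}$$

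If the gradient exists at $\mathbf p^*$, then (13) forces it to vanish. In all cases, (13) gives

$$\mathcal J_\varepsilon^\circ(\mathbf p^*;\mathbf h)\ge\limsup_{\sigma\downarrow0}\frac{\mathcal J_\varepsilon(\mathbf p^*)-\mathcal J_\varepsilon(\mathbf p^*-\sigma\mathbf h)}{\sigma}\ge0.\qquad∎$$

*Remark 2 (Comparison with [1]):* Taking $\tau\ge4N_{\max}$ gives Theorem 1 of [1], subject to two clarifications. First, [1] uses $d_{i,j}\ge0$ tacitly, when it substitutes its (16) into its (15). Second, [1] describes a critical point as a zero of the derivative, and this must be read in a generalized sense where no derivative exists. Section V shows that the statement is false without either clarification.

The first-order conditions in the auxiliary directions of [1] also hold at the limit. Since $\mathbf g^t\to\mathbf 0$, every cluster point $\bar{\mathbf u}$ of $\{\mathbf u^t\}$ satisfies

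$$\|\bar{\mathbf u}_{i,j}\|\le1,\qquad\bar{\mathbf u}_{i,j}^T\mathbf x^*_{i,j}=\|\mathbf x^*_{i,j}\|,\qquad\sum_{j\in\mathcal N_i}w^*_{i,j}(\mathbf x^*_{i,j}-d_{i,j}\bar{\mathbf u}_{i,j})=\mathbf 0.$$

## V. Examples

Both examples have one sensor on the real line and $\varepsilon=2$. All weights equal $1$ along the iterations.

*Example 1 (The limit can be a kink):* Place anchors at $0$ and $-2$, with both ranges equal to $1$. Take any $\tau>0$ and $p^1=1$. Then (7) reads $p^{t+1}=\tau p^t/(\tau+2)$, so $p^t\downarrow0$. Near $0$,

$$\mathcal J_\varepsilon(p)=1+p^2+p-|p|,$$

whose one-sided derivatives at $0$ are $2$ and $0$. The limit is Clarke critical, but the objective has no derivative there.

*Example 2 (A negative range can prevent convergence):* Place one anchor at $0$, with $d=-1$. Take any $\tau\ge0$ and $p^1=1/(2\tau+1)$. Then (7) reads $p^{t+1}=(\tau p^t-\operatorname{sgn}p^t)/(\tau+1)$, which gives $p^{t+1}=-p^t\ne0$ for all $t$.

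## VI. Conclusions

For nonnegative ranges and networks without isolated sensors, we proved that the algorithm of [1] has finite length and converges to a Clarke critical point for every $\tau\ge0$. The proof combines a quadratic upper bound, the identity (8), and the classical Łojasiewicz inequality for the explicit function (5). It does not determine the exponent $\theta$. Finding that exponent for specific classes of networks would give explicit convergence rates.

## Appendix A: Proof of Lemma 1

Each pair $(\mathbf v_{i,j},s_{i,j})$ occurs in only one term of (5). Fix that term and drop its indices.

Since $\|\beta(\mathbf v)\|\le1$ and $\beta(\mathbf u)=\mathbf u$, the function $\mathbf v\mapsto\beta(\mathbf v)^T\mathbf x$ attains its maximum $\|\mathbf x\|$ over $\mathbb R^n$ at $\mathbf v=\mathbf u$. This includes the case $\mathbf x=\mathbf 0$. Its gradient therefore vanishes at $\mathbf u$. The $\mathbf v$-gradient of the term is a scalar multiple of this gradient, so it vanishes too.

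At $\mathbf v=\mathbf u$, the term equals $\mu e-\frac12\mu^2$, where $\mu=\varepsilon\beta(s)\in[-\varepsilon,\varepsilon]$. On this interval the maximum is $j_\varepsilon(e)$, attained at $\mu=\lambda$. The chosen $s$ thus maximizes the term over $\mathbb R$. Hence the term equals $j_\varepsilon(e)$, and its $s$-derivative vanishes.

Finally, the gradient of the term with respect to $\mathbf x=\mathbf p_i-\mathbf p_j$ is $\lambda\mathbf u$. Summing over the edges, with $\mathbf u_{j,i}=-\mathbf u_{i,j}$, gives (6). ∎

## Appendix B: Proof of Lemma 3

The computation is the classical energy identity for Gauss–Seidel iterations [17]. Drop the superscript $t$ and put $S=\sum_{(i,j)\in\mathcal E}w_{i,j}\boldsymbol\Delta_i^T\boldsymbol\Delta_j$. Edges that meet an anchor contribute nothing to $S$. Using (8) and expanding the squares, we obtain

$$\begin{aligned}\mathbf g^T\boldsymbol\Delta&=-\sum_{i\in\mathcal V}(\tau+W_i)\|\boldsymbol\Delta_i\|^2+S,\\ \frac12\sum_{(i,j)\in\mathcal E}w_{i,j}\|\boldsymbol\Delta_i-\boldsymbol\Delta_j\|^2&=\frac12\sum_{i\in\mathcal V}W_i\|\boldsymbol\Delta_i\|^2-S.\end{aligned}$$

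The terms $S$ cancel in (9), leaving

$$\mathcal J_\varepsilon(\mathbf p^t)-\mathcal J_\varepsilon(\mathbf p^{t+1})\ge\sum_{i\in\mathcal V}\big(\tau+\tfrac12W_i^t\big)\|\boldsymbol\Delta_i^t\|^2.$$

In particular, $\mathcal J_\varepsilon(\mathbf p^t)\le\mathcal J_\varepsilon(\mathbf p^1)$. Since $j_\varepsilon\ge0$ and $j_\varepsilon(e)\ge\varepsilon|e|-\frac12\varepsilon^2$, it follows that

$$|e_{i,j}^t|\le R:=\varepsilon+\mathcal J_\varepsilon(\mathbf p^1)/\varepsilon.$$

Hence $w_{i,j}^t\ge\varepsilon/R$. Every sensor has a neighbor, so (10) holds with $\alpha=\tau+\varepsilon/(2R)$. ∎
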